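# The worst-case price of stability in sparse regression

Claude

*Autonomous unpublished manuscript*

We study how many variables an estimator must select in order to predict well while remaining insensitive to single observations. In a Gaussian linear model with $n$ observations, $d$ covariates and $s$ nonzero coefficients, best subset selection has total squared prediction error $O(s\log d)$ on every design. We construct designs on which every estimator with an error of this order, and with total squared influence at most $Ls\log d$, has worst-case expected model size at least of order $s^2\log d/L$. A penalized least squares estimator with a random nonconvex penalty, which is not computationally efficient, attains this size on every design. The bounds match up to constants when $s$ is large, $n\ge (s\log d)^2$, $\log d\ge s^\gamma$ for a fixed $\gamma>0$, and $L$ lies between a constant and $s\log d$. If $d$ is only a sufficiently large power of $s$, they match up to a factor $s^\gamma$. The lower bound extends to the sensitivity curve of estimators based on i.i.d. data.

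*Keywords:* algorithmic stability; expander graphs; influence function; minimax lower bounds; penalized M-estimators; variable selection

## 1. Introduction

A sparse regression method is expected to predict accurately, to use few variables, and to change little when one observation changes. Breiman [6] pointed out that subset selection fails the last requirement. Fan and Li [14] made continuity one of their three criteria for a penalty, next to sparsity and unbiasedness. When the sparse eigenvalues of the design are bounded above and below, there is no conflict. The lasso then has a Lipschitz fit and, with high probability, attains the optimal prediction rate with a number of variables proportional to the true sparsity $s$ (Bickel *et al.* [4]). Best subset selection attains that rate with $s$ variables and no condition on the design (Raskutti *et al.* [24]). It is natural to ask whether a stable method can do the same.

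Robust statistics measures the effect of an observation by the influence function and by its finite sample version, the sensitivity curve (Hampel *et al.* [18]). Öllerer *et al.* [23] computed influence functions of penalized regression estimators, and Avella-Medina [1] developed a framework for general nondifferentiable penalties. In the resulting formulas only the selected variables contribute, so a small model appears to come with a small influence. However, these formulas describe perturbations that leave the selected model unchanged. How much contamination an estimator can absorb before the model changes, and when the influence function describes its sampling behavior, were left open in [1].

Several obstructions are known. Xu *et al.* [25] showed that an algorithm that discards duplicated covariates cannot be uniformly stable in the sense of Bousquet and Elisseeff [5]. This does not say how many variables a stable algorithm needs. Chakraborty *et al.* [8] study minimax estimation, including that of a sparse mean, under a stability constraint, but do not constrain the size of the fitted model. For correlated designs there are lower bounds for separable penalties (Zhang *et al.* [27]), for the preconditioned lasso (Kelner *et al.* [20]) and, under complexity assumptions, for efficient algorithms (Foster *et al.* [17]). These results leave open whether some estimator, efficient or not, is stable and rate optimal on every design with about $s$ variables.

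The goal of this article is to show that no such estimator exists and to find the number of variables that is needed. Let $L$ be the total squared influence of the observations divided by the optimal risk $s\log d$. Over the least favorable designs, and in the range of parameters given in Corollary 1, the best rate optimal estimators satisfy

$$\text{expected model size}\ \asymp\ \frac{s^2\log d}{L}. \tag{1.1}$$

Keeping the influence at the order of the risk therefore squares the size of the model. Keeping the model at size $O(s)$ squares the influence.

Our contributions are as follows. First, we prove the lower bound in (1.1) for all estimators, including discontinuous and randomized ones, without computational assumptions. It holds up to constants when $\log d\ge s^\gamma$, and up to a factor $s^\gamma$ when $d$ is a large enough power of $s$. Second, we construct a randomized penalized M-estimator that attains (1.1) on every design without knowing $s$. Third, we transfer the lower bound to i.i.d. sampling. There it shows that the oracle form of the influence function cannot describe the sensitivity of a sparse rate optimal estimator uniformly in the parameter, however large the sample.

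Section 2 introduces the framework and the lower bound. Section 3 presents the estimator and the resulting trade-off. Section 4 relates the results to the influence function, and Section 5 discusses what remains open. All proofs are in Section 6.

## 2. Model size and influence

### 2.1. Background

Consider the model

$$y=X\theta+\xi,\qquad \xi\sim N(0,I_n),\qquad \|\theta\|_0\le s, \tag{2.1}$$

where $X\in\mathbb R^{n\times d}$ is fixed, $d\ge2$, $s\ge 1$, and $\|\theta\|_0$ counts the nonzero coordinates of $\theta$. We write $\|\cdot\|$ for the Euclidean norm. An estimator is a measurable function $\hat\theta=\hat\theta(y,\omega)$, which may depend on $X$ and on a random seed $\omega$ independent of $y$. Let $y^{(i)}$ be obtained from $y$ by replacing $\xi_i$ with an independent copy $\xi_i'$, and put $\hat\theta^{(i)}=\hat\theta(y^{(i)},\omega)$. We compare

$$\mathrm{Risk}=\sup_\theta E\|X(\hat\theta-\theta)\|^2,\qquad \mathrm{Size}=\sup_\theta E\|\hat\theta\|_0,$$

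$$\mathrm{Infl}=\sup_\theta\frac12\sum_{i=1}^nE\|X(\hat\theta-\hat\theta^{(i)})\|^2,$$

where the suprema are over $\|\theta\|_0\le s$. The attainable values do not change when the columns of $X$ are rescaled, so no normalization is needed.

The total influence $\mathrm{Infl}$ is the jackknife bound of Efron and Stein [13] on the variance of the fit given the seed. It equals $s$ for least squares on $s$ fixed, linearly independent variables. Bounding it is a mild robustness requirement, since it is an average and the replacement response is not an outlier. Redrawing the seed together with the response could only increase it.

### 2.2. A lower bound for all estimators

We use the following assumptions, in which $h\ge1$ is an integer.

(A1) $s\ge16^h$ and $\log d\ge s^{1/h}\log(s\log d)$.

(A2) $n\ge s\log d$.

Assumption (A1) asks for many candidate variables. A larger $h$ allows a smaller $d$ at the cost of a weaker constant. Without (A2), least squares on all the variables already has risk below $s\log d$. Put

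$$K_0=\min\Big\{(s\log d)^2,\ \frac{n}{128\log d}\Big\}.$$

The main step is the construction of the design.

**Lemma 1.** *Assume* (A1)–(A2). *Let $r,m\ge1$ be integers with $m\le s\log d/(8\cdot32^hr)$, and let $R=2^r$. There are a design $X$, with first $m$ rows $A$ and remaining rows $X'$, and a random $s$-sparse vector $\theta$ taking finitely many values, such that:*

(i) *the coordinates of $A\theta$ are independent and uniform on $\{0,1/R,2/R,\dots,R-1/R\}$;*

(ii) *$E\|X'\theta\|^2\le m/R$;*

(iii) *every $\delta\in\mathbb R^d$ with $\|\delta\|_0\le K_0$ satisfies*

$$\|A\delta\|_\infty^2\le\frac{32\cdot64^hR^3}{ms}\,\|\delta\|_0\,\|X\delta\|^2. \tag{2.2}$$

Think of $h$ and $R$ as constants and of $m$ as being of order $s\log d$. By (i), an $s$-sparse parameter can set the means of $m$ observations freely. By (ii), the other observations say little about these means. By (iii), each of the $m$ observations nevertheless has leverage $O(k/(ms))$ in every submodel with $k\le K_0$ variables. Moving one of their fitted values by one unit therefore moves the whole fit by at least order $ms/k$ in squared norm.

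The covariates in the construction represent the possible values of the gates of a hashing circuit, and the rows of $X'$ check that neighboring gates agree. We use the $\ell_1$ inequality for expanders of Berinde *et al.* [3]. Encoding labelings as sparse vectors is familiar from hardness reductions such as [17]. Related tools were used by Fleming and Yoshida [16] to bound from below the sensitivity of combinatorial algorithms.

The next lemma shows that an accurate estimator has to respond to the first $m$ observations. It is a bias–variance inequality in the spirit of those in Derumigny and Schmidt-Hieber [12].

**Lemma 2.** *Let $\theta$ be independent of the noise and the seed, and satisfy* (i) *and* (ii). *Let $\hat u(y,\omega)$ be an estimator of $u=A\theta$ with $E\|\hat u-u\|^2\le\rho$, where $m\le\rho\le mR/112$. Then*

$$\sum_{i=1}^mE\big(\hat u_i-\hat u_i^{(i)}\big)^2\ge\frac m2 .$$

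Combining the two lemmas gives our main result.

**Theorem 1.** *There is a universal constant $C$ with the following property. Assume* (A1)–(A2) *and let $B\ge1$. There is a design $X\in\mathbb R^{n\times d}$ such that, for every $L\ge1$, every estimator with*

$$\mathrm{Risk}\le Bs\log d\qquad\text{and}\qquad\mathrm{Infl}\le Ls\log d \tag{2.3}$$

*satisfies*

$$\mathrm{Size}\ge C^{-h}B^{-6}\min\Big\{\frac{s^2\log d}{L},\ \frac n{\log d}\Big\}. \tag{2.4}$$

The theorem covers penalized M-estimators with any loss and penalty, multistage procedures and data-driven tuning. For bounded $h$, $B$ and $L$, the model must have at least order $n/\log d$ variables once $s\log d\ge\sqrt n$.

## 3. A penalized M-estimator attaining the bound

We now consider minimizers of

$$\Lambda(\theta;y)=\|y-X\theta\|^2+p(\theta), \tag{3.1}$$

where the penalty may depend on $X$ and on the seed, but not on $y$. For $L\ge1$ we limit its concavity as follows.

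(A3) The function $\theta\mapsto p(\theta)+(1-1/L)\|X\theta\|^2$ is convex.

Convex penalties satisfy (A3) with $L=1$. The following consequence of strong convexity is standard.

**Lemma 3.** *Under* (A3), *the fit $y\mapsto X\hat\theta$ of a minimizer of* (3.1) *is $L$-Lipschitz. If its risk is finite, then for every $i$,*

$$\tfrac12E\|X(\hat\theta-\hat\theta^{(i)})\|^2\le L\,E\big[\xi_i\,(X\hat\theta-X\theta)_i\big].$$

To define our penalty, draw independent uniform variables $U_S$ on $[0,1]$, one for each $S\subset\{1,\dots,d\}$. Give the model $S$ the cost

$$c_S=41|S|\log d+t_S,\qquad t_S=\log\big(1+d^{2|S|}U_S\big).$$

For $L\ge2$ let

$$p_L(\theta)=\inf\sum_Sw_S\Big\{c_S+\Big(1-\frac1L\Big)\|X(\theta_S-\theta)\|^2\Big\}. \tag{3.2}$$

The infimum is over probability vectors $(w_S)$ and vectors $\theta_S$ supported in $S$ such that $\sum_Sw_S\theta_S=\theta$. Thus $\theta$ is written as an average of submodel estimates and is charged for their cost and their dispersion. The function in (A3) is then the convex envelope of $\theta\mapsto(1-1/L)\|X\theta\|^2+\min_{S\supset\operatorname{supp}\theta}c_S$, so (A3) holds.

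Apart from the terms $t_S$, this is a quadratic envelope in the sense of Carlsson [7], and a variant of $Q$-aggregation (Dai *et al.* [10], Bellec [2]). The role of the $t_S$ is to limit the number of submodels that receive positive weight. That idea comes from the isolation lemma (Mulmuley *et al.* [22]) and the perturbed leader method (Kalai and Vempala [19]). Random penalties also appear in the randomized lasso of Meinshausen and Bühlmann [21].

**Example 1 (Orthogonal design).** If $X^TX=I_d$ and the $t_S$ are set to zero, (3.2) is separable and equals the minimax concave penalty of Zhang [26]. The estimator is firm thresholding, with slope $L$ between the two thresholds.

**Theorem 2.** *There is a universal constant $C_0\ge1$ with the following property. For every design $X$ and every $L\ge2$, there is a measurable minimizer of* (3.1) *with penalty $p_L$ whose fit is $L$-Lipschitz in $y$ and which satisfies, for all $s\ge1$ simultaneously,*

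$$\mathrm{Risk}\le C_0s\log d,\qquad\mathrm{Infl}\le C_0Ls\log d,\qquad\mathrm{Size}\le C_0\Big(s+\frac{s^2\log d}{L}\Big).$$

We can now make (1.1) precise. For each design take the infimum of $\mathrm{Size}$ over all estimators satisfying (2.3). Let $k^*$ be the supremum of this value over $X\in\mathbb R^{n\times d}$.

**Corollary 1.** *Fix $B\ge C_0$ and $\gamma\in(0,1)$. There are positive constants $c=c(B,\gamma)$, $a=a(\gamma)$ and $s_0=s_0(\gamma)$ such that the following hold whenever $s\ge s_0$, $n\ge(s\log d)^2$ and $2C_0\le L\le s\log d$.*

(a) *If $\log d\ge s^\gamma$, then*

$$c\,\frac{s^2\log d}L\le k^*\le2C_0^2\,\frac{s^2\log d}L .$$

(b) *If $d\ge s^{a}$, then*

$$c\,\frac{s^{2-\gamma}\log d}L\le k^*\le2C_0^2\,\frac{s^2\log d}L .$$

Part (a) includes the case in which $s$ and $\log d$ are both small powers of $n$, the nonpolynomial dimensionality of Fan and Lv [15]. For estimators of the form (3.1), Lemma 3 also turns Theorem 1 into a statement about the concavity of the penalty.

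**Corollary 2.** *Under the assumptions and on the design of Theorem* 1, *every minimizer of* (3.1) *that satisfies* (A3) *and has $\mathrm{Risk}\le Bs\log d$ obeys* (2.4) *with $B^{-7}$ in place of $B^{-6}$. In particular, this holds with $L=1$ for every convex penalty, even one tailored to the design.*

## 4. Connections to the influence function

Suppose now that $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d., with $y_i=x_i^T\theta+\xi_i$ and $\xi_i\sim N(0,1)$ independent of $x_i$. Write $\Sigma=E[xx^T]$ and $\|\delta\|_\Sigma^2=\delta^T\Sigma\delta$. Let $\hat\theta_{(i)}$ be the estimate computed without observation $i$. The sensitivity curve at that observation is

$$\mathrm{SC}_i=n\big(\hat\theta-\hat\theta_{(i)}\big).$$

Take a penalized least squares functional $T$ that equals $\theta$ at the model, with a separable penalty that is flat at the $s$ nonzero coefficients. If $S$ is their index set, the formula of [1], Proposition 2, gives the influence function $\Sigma_{SS}^{-1}x_S(y-x^T\theta)$ on $S$ and zero elsewhere. Hence

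$$E\|\mathrm{IF}(Z;F,T)\|_\Sigma^2=s, \tag{4.1}$$

however strongly the covariates are correlated. The finite sample quantity can behave very differently.

**Theorem 3.** *There is a universal constant $C_1$ with the following property. Assume* (A1), *let $B\ge1$, and put $n_0=\lceil(s\log d)^2\rceil$. There is a finitely supported covariate distribution such that, for every $n\ge6n_0\log n_0$ and every $L\ge1$, every estimator with*

$$\sup_\theta E\|\hat\theta-\theta\|_\Sigma^2\le\frac{Bs\log d}n\qquad\text{and}\qquad\sup_\theta\frac1n\sum_{i=1}^nE\|\mathrm{SC}_i\|_\Sigma^2\le Ls\log d$$

*has $\sup_\theta E\|\hat\theta\|_0\ge C_1^{-h}B^{-6}s^2\log d/L$. The suprema are over $\|\theta\|_0\le s$.*

For fixed $h$ and $B$ and large $s$, a rate optimal estimator that selects $O(s)$ variables therefore has a worst-case mean squared sensitivity curve of order at least $(s\log d)^2$, in place of the value $s$ in (4.1). Its finite sample gross error sensitivity in the norm $\|\cdot\|_\Sigma$ is then at least of order $s\log d$, whether or not the score function is bounded.

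This does not contradict (4.1), which is a derivative at a fixed distribution. The least favorable parameters in Theorem 3 have coefficients of order $n^{-1/2}$, where the choice of the model remains uncertain at every sample size.

## 5. Discussion

We determined the worst-case trade-off between model size and influence for rate optimal sparse regression, in the range covered by Corollary 1. On the least favorable designs, the instability noted by Breiman is shared by every accurate method that selects about $s$ variables. It can be removed by averaging about $s\log d$ submodels, and no method can do so with an essentially smaller model.

Several questions remain. When $d$ is polynomial in $s$, our bounds differ by the factor $s^\gamma$, and the exponent $a(\gamma)$ obtained in the proof is very large. The estimator of Theorem 2 is randomized, uses the noise variance, and solves a convex program with exponentially many variables. We do not know whether a deterministic penalty can replace it. The matching upper bound concerns changes of responses in a fixed design; for deletion of i.i.d. observations we proved only the lower bound. Finally, it would be useful to know how the required size grows from $s$ to $s^2\log d$ as the conditioning of the design deteriorates.

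## 6. Proofs

For a map $\phi$ between finite sets and a real vector $\delta$ indexed by its domain, define $(\phi\delta)(z')=\sum_{z:\phi(z)=z'}\delta(z)$. Clearly $\|\phi\delta\|_1\le\|\delta\|_1$. The following converse for sparse vectors is the inequality of Berinde *et al.* [3] for a random expander. We include a proof to fix the constants.

**Lemma 4.** *Let $f\ge1$ be an integer, $K\ge1$, and $\mathbb A=\{0,1\}^b$ with $2^b\ge2^{10}K^2$. There are maps $\phi_1,\dots,\phi_{8f}:\mathbb A^f\to\mathbb A$ such that every real vector $\delta$ indexed by $\mathbb A^f$ with $\|\delta\|_0\le K$ satisfies*

$$\|\delta\|_1\le\frac1{4f}\sum_{\tau=1}^{8f}\|\phi_\tau\delta\|_1 .$$

### Proof of Lemma 4

Choose all values $\phi_\tau(z)$ independently and uniformly. Given distinct $z_1,\dots,z_j$ with $j\le K$, call $(l,\tau)$ a collision if $\phi_\tau(z_l)=\phi_\tau(z_{l'})$ for some $l'<l$. The number of collisions does not depend on the ordering of the $z_l$.

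When the values are revealed in order, each of the $8fj$ pairs is a collision with conditional probability at most $K2^{-b}$. The probability that some set of size $j$ has at least $2fj$ collisions is thus at most

$$2^{bfj}\,2^{8fj}\,(K2^{-b})^{2fj}=(2^{8-b}K^2)^{fj}\le4^{-j}.$$

These bounds sum to less than one, so we can fix maps for which no such set exists.

List the support of $\delta$ as $z_1,z_2,\dots$ by decreasing $|\delta(z_l)|$, and let $N_l$ be the number of collisions $(l,\tau)$. Since $N_1+\dots+N_j\le2fj$ for all $j$, summation by parts gives $\sum_lN_l|\delta(z_l)|\le2f\|\delta\|_1$. The triangle inequality within each fiber of $\phi_\tau$ yields

$$\sum_\tau\|\phi_\tau\delta\|_1\ge8f\|\delta\|_1-2\sum_lN_l|\delta(z_l)|\ge4f\|\delta\|_1 .\qquad\square$$

### Proof of Lemma 1

*Parameters.* Put $f=\lfloor s^{1/h}/16\rfloor\ge1$ and $b=\lfloor\log_2d/(2f)\rfloor$. By (A1),

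$$b\ge8\log_2(s\log d)-1\ge4\log_2(s\log d)+10 .$$

So Lemma 4 applies with $K=(s\log d)^2\ge K_0$. Moreover,

$$f^h\ge s/32^h,\qquad bf\ge(\log d)/4,\qquad s2^{bf}\le s\sqrt d\le d. \tag{6.1}$$

*The circuit.* A node of level $l\in\{0,\dots,h\}$ is a tuple

$$v=(\tau_1,\dots,\tau_l;\,i_{l+1},\dots,i_h)\in\{1,\dots,8f\}^l\times\{1,\dots,f\}^{h-l}.$$

There are $f^h\sum_{l\le h}8^l\le(16f)^h\le s$ nodes. If $l<h$, the node $v$ has $8f$ successors

$$v^\tau=(\tau_1,\dots,\tau_l,\tau;\,i_{l+2},\dots,i_h),$$

and we write $i(v)=i_{l+1}$. Each node of positive level has $f$ predecessors, one for each value of $i(v)$.

Every node $v$ receives a label $z_v\in\mathbb A^f$. The labels of level $0$ are independent and uniform. The others are determined by the rule that symbol number $i(v)$ of $z_{v^\tau}$ is $\phi_\tau(z_v)$.

Assign a coordinate of $\mathbb R^d$ to each pair $(v,z)$ with $z\in\mathbb A^f$, which is possible by (6.1). For $\delta\in\mathbb R^d$, let $\delta_v$ be the block of coordinates that belongs to $v$. Let $\theta$ equal $1$ at the pairs $(v,z_v)$ and $0$ elsewhere. Then $\|\theta\|^2=\|\theta\|_0\le s$.

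*The first $m$ rows.* The labels of level $0$ contain $bf^{h+1}\ge s\log d/(4\cdot32^h)\ge2rm$ independent fair bits. Select $2rm$ of them and index them by $(i,j)$, with $1\le i\le m$ and $0\le j<2r$. Bit $(i,j)$ has the form $\beta_{ij}(z_{v_{ij}})$, for a node $v_{ij}$ of level $0$ and a function $\beta_{ij}:\mathbb A^f\to\{0,1\}$. Define

$$(A\delta)_i=\frac1R\sum_{j=0}^{2r-1}2^j\sum_z\beta_{ij}(z)\,\delta_{v_{ij}}(z).$$

Then (i) holds, and

$$\|A\delta\|_\infty\le R\max_{v\text{ of level }0}\|\delta_v\|_1. \tag{6.2}$$

*Consistency.* Let $\pi_i:\mathbb A^f\to\mathbb A$ extract symbol number $i$. Define a linear map $\Gamma$, with one block for each node $v$ of level less than $h$ and each $\tau$, by

$$(\Gamma\delta)_{v,\tau}=\phi_\tau\delta_v-\pi_{i(v)}\delta_{v^\tau}.$$

By the labeling rule, $\Gamma\theta=0$. Each column of $\Gamma$ has at most $9f$ nonzero entries. If $\|\delta\|_0\le K_0$, Lemma 4 gives

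$$\|\delta_v\|_1\le\frac1{4f}\sum_\tau\big(\|\delta_{v^\tau}\|_1+\|(\Gamma\delta)_{v,\tau}\|_1\big).$$

Start at a node $v$ of level $0$ and apply this inequality $h$ times. Different sequences $\tau_1,\dots,\tau_l$ lead to different nodes, so no block of $\delta$ or of $\Gamma\delta$ occurs twice. Hence

$$\|\delta_v\|_1\le(4f)^{-h}\|\delta\|_1+\|\Gamma\delta\|_1 .$$

Let $Q\delta=\big(\delta,\ 3\sqrt f\,(4f)^h\,\Gamma\delta\big)$. We have $\|\Gamma\delta\|_0\le9f\|\delta\|_0$ and $(4f)^h\ge s/8^h$. The Cauchy–Schwarz inequality and (6.2) therefore give

$$\|A\delta\|_\infty^2\le\frac{2\cdot64^hR^2}{s^2}\,\|\delta\|_0\,\|Q\delta\|^2. \tag{6.3}$$

*The remaining rows.* Let $G$ have $n'=n-m\ge n/2$ rows and independent $N(0,1/n')$ entries. On a fixed subspace of dimension $k \le n'$, its smallest singular value is less than $1-\sqrt{k/n'}-t$ with probability at most $e^{-n't^2/2}$ (Davidson and Szarek [11], Theorem II.13).

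Apply this with $t=1/4$ to the images under $Q$ of the coordinate subspaces of dimension $\lfloor K_0\rfloor\le n'/16$. There are at most $d^{K_0}\le e^{n/128}$ of them. Outside an event of probability at most $e^{-n/128}<1/2$,

$$\|GQ\delta\|\ge\|Q\delta\|/2\qquad\text{whenever }\|\delta\|_0\le K_0 .$$

Since $\|Q\theta\|^2\le s$, Markov's inequality shows that, with probability at least $3/4$ over $G$, the average of $\|GQ\theta\|^2$ over $\theta$ is at most $4s$. Fix $G$ with both properties and set

$$X'=\Big(\frac m{4sR}\Big)^{1/2}GQ .$$

Then (ii) holds. For $\|\delta\|_0\le K_0$ we also have $\|Q\delta\|^2\le16sR\|X\delta\|^2/m$, and (iii) follows from (6.3). $\square$

### Proof of Lemma 2

Let $\bar y$ and $\bar\xi$ be the first $m$ coordinates of $y$ and $\xi$, so that $\bar y=u+\bar\xi$. We first show that

$$E\big\|E[\bar\xi\mid y]\big\|^2\le7m/R. \tag{6.4}$$

Write $\mathsf H$ for differential entropy and $\mathsf I$ for mutual information. We use only their elementary properties (Cover and Thomas [9]).

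Let $\tilde u=u+\zeta$, where $\zeta$ is independent of everything else and uniform on $[-\frac1{2R},\frac1{2R}]^m$. Then $\tilde u$ is uniform on $J^m$ for an interval $J$ of length $R$. By Jensen's inequality, for $i\le m$,

$$E\operatorname{dist}(y_i,J)\le E\operatorname{dist}(\tilde u_i+\xi_i,J)\le\frac2R\int_0^\infty E(\xi_i-t)_+\,dt=\frac1{2R}.$$

Comparison with the density $e^{-\operatorname{dist}(\cdot,J)}/(R+2)$ gives $\mathsf H(y_i)\le\log R+5/(2R)$.

By (ii), the last $n-m$ responses have mutual information at most $\frac12E\|X'\theta\|^2\le m/(2R)$ with $\theta$. The responses are independent given $\theta$, so

$$\mathsf I(\tilde u;y)\le\mathsf I(\theta;y)\le m\log R-\frac m2\log(2\pi e)+\frac{3m}R .$$

Thus $\mathsf H(\tilde u\mid y)\ge\frac m2\log(2\pi e)-3m/R$. Because the Gaussian distribution maximizes entropy for a given second moment,

$$E\|\tilde u-E[\tilde u\mid y]\|^2\ge me^{-6/R}\ge m-6m/R .$$

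Since $u=\bar y-\bar\xi$, the left side equals $m-E\|E[\bar\xi\mid y]\|^2+m/(12R^2)$. This proves (6.4).

The vector $\hat u-\bar y$ is a function of $(y,\omega)$, and $E\|\hat u-\bar y\|^2\le2\rho+2m\le4\rho$. Consequently

$$E\langle\hat u,\bar\xi\rangle=m+E\big\langle\hat u-\bar y,E[\bar\xi\mid y]\big\rangle\ge m-\sqrt{28\rho m/R}\ge\frac m2 .$$

Exchanging $\xi_i$ and $\xi_i'$ shows that

$$E[\hat u_i\xi_i]=\tfrac12E\big[(\hat u_i-\hat u_i^{(i)})(\xi_i-\xi_i')\big]. \tag{6.5}$$

Hence $E(\hat u_i-\hat u_i^{(i)})^2\ge2(E[\hat u_i\xi_i])^2$. The sum of the right sides over $i\le m$ is at least $(2/m)(m/2)^2=m/2$. $\square$

### Proof of Theorem 1

Put $D=1792\cdot32^hB$. Let $r$ be the smallest positive integer with $2^r/r\ge D$, and set

$$R=2^r,\qquad m=\Big\lfloor\frac{s\log d}{8\cdot32^hr}\Big\rfloor .$$

Minimality gives $R\le2Dr$ and $r\le2\log_2D+1$. So $r^2R^5\le C'D^6$ for a universal constant $C'$.

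If $m=0$, then $s^2\log d\le(8\cdot32^hr)^2$, and the right side of (2.4) is at most one for large enough $C$. On any nonzero design a finite risk forces $\mathrm{Size}\ge1$, because $P_\theta(\hat\theta=0)\le\mathrm{Risk}/\|X\theta\|^2$ and $\theta$ can be arbitrarily large. We may therefore assume $m\ge1$. Then

$$m\ge\frac{s\log d}{16\cdot32^hr},\qquad m\le Bs\log d\le\frac{mR}{112}. \tag{6.6}$$

Take the design and the random parameter of Lemma 1. All expectations below include the average over this parameter. Let $\hat\theta$ satisfy (2.3) and write $k=\mathrm{Size}$. If $16R^2k>K_0$, then (2.4) holds, because $K_0$ is at least $1/128$ times the minimum in (2.4). So suppose that $16R^2k\le K_0$.

Let $\hat u_i$ be the projection of $(A\hat\theta)_i$ onto $[0,R]$. Then $E\|\hat u-u\|^2\le Bs\log d$, and Lemma 2 applies by (6.6).

By Markov's inequality, outside an event of probability at most $1/(4R^2)$, both $\hat\theta$ and $\hat\theta^{(i)}$ have at most $8R^2k$ nonzero coordinates. In that case (2.2) applies to their difference. On the exceptional event we use $|\hat u_i-\hat u_i^{(i)}|\le R$. Thus

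$$E\big(\hat u_i-\hat u_i^{(i)}\big)^2\le\frac14+\frac{2^9\,64^hR^5k}{ms}\,E\|X(\hat\theta-\hat\theta^{(i)})\|^2 .$$

Summing over $i\le m$ and using Lemma 2, we obtain

$$k\cdot\frac12\sum_{i=1}^mE\|X(\hat\theta-\hat\theta^{(i)})\|^2\ge\frac{m^2s}{2^{12}\,64^hR^5}. \tag{6.7}$$

The left side is at most $kLs\log d$. By (6.6),

$$k\ge\frac{1}{2^{20+16h}\,r^2R^5}\cdot\frac{s^2\log d}{L},$$

and (2.4) follows from $r^2R^5\le C'D^6$. $\square$

### Proof of Lemma 3

By (A3), $\Lambda(\theta;y)-\|X\theta\|^2/L$ is convex in $\theta$. Hence $\Lambda(\theta;y)\ge\Lambda(\hat\theta;y)+\|X(\theta-\hat\theta)\|^2/L$ for all $\theta$. Let $\tilde\theta$ be a minimizer for another response vector $\tilde y$. Adding the two resulting inequalities gives

$$\|X(\hat\theta-\tilde\theta)\|^2\le L\,\langle y-\tilde y,X(\hat\theta-\tilde\theta)\rangle .$$

This implies the Lipschitz bound. Taking $\tilde y=y^{(i)}$ and arguing as in (6.5) gives the second claim. $\square$

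### Proof of Theorem 2

*Optimality conditions.* Put $\nu=1/L\le1/2$, and let $V_S$ be the span of the columns of $X$ indexed by $S$. Minimizing (3.1) jointly with the decomposition in (3.2) amounts to minimizing

$$\nu\Big\|y-\sum_Sw_S\mu_S\Big\|^2+\sum_Sw_S\big\{(1-\nu)\|y-\mu_S\|^2+c_S\big\} \tag{6.8}$$

over probability vectors $w$ and $\mu_S\in V_S$. In the variables $(w_S,w_S\mu_S)$ this function is convex, lower semicontinuous and coercive. It therefore has a minimizer, which we choose measurably in $y$ and $t=(t_S)$.

Let $\theta_S$ be the vector of least norm supported in $S$ with $X\theta_S=\mu_S$. Put $\hat\theta=\sum_Sw_S\theta_S$ and $\hat\mu=X\hat\theta$. Then $\hat\theta$ minimizes (3.1), and its fit is $L$-Lipschitz by Lemma 3. Call $S$ active if $w_S>0$.

For any $S$ and any $\mu\in V_S$, define

$$\varphi(S,\mu)=(1-\nu)\|y-\mu\|^2-2\nu\langle y-\hat\mu,\mu\rangle+c_S,$$

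and let $\bar\varphi=\sum_Sw_S\varphi(S,\mu_S)$. Multiply all weights by $1-\varepsilon$ and add the pair $(S,\mu)$ with weight $\varepsilon\in[0,1]$. This changes (6.8) by

$$\varepsilon\big(\varphi(S,\mu)-\bar\varphi\big)+\nu\varepsilon^2\|\mu-\hat\mu\|^2. \tag{6.9}$$

Two pairs with the same $S$ can be merged into their weighted mean without increasing (6.8), so (6.9) is nonnegative. It follows that $\varphi\ge\bar\varphi$ everywhere, with equality at $(S,\mu_S)$ for every active $S$.

*Risk and influence.* Let $S_0$ be the support of $\theta$, and let $P_S$ be the orthogonal projection onto $V_{S\cup S_0}$. Define

$$Z=\max_S\big(\|P_S\xi\|^2-10(|S|+s)\log d\big)_+,\qquad W=84s\log d+4Z .$$

We have $Ee^{\|P_S\xi\|^2/4}\le2^{(|S|+s)/2}$ and $\sum_Sd^{-2|S|}=(1+d^{-2})^d\le2$. Hence $Ee^{Z/4}\le3$, so $EW=O(s\log d)$ and $EW^2=O((s\log d)^2)$ with universal constants. Note that $W$ does not depend on the seed.

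Write $\eta_S=\mu_S-X\theta$ and $\eta=\hat\mu-X\theta$. For active $S$, the inequality $\varphi(S,\mu_S)\le\varphi(S_0,X\theta)$ reads

$$(1-\nu)\|\eta_S\|^2+2\nu\langle\eta,\eta_S\rangle+c_S\le2\langle\xi,\eta_S\rangle+c_{S_0}.$$

Here $c_S\ge41|S|\log d$, $c_{S_0}\le44s\log d$, and

$$2\langle\xi,\eta_S\rangle\le\tfrac14\|\eta_S\|^2+40(|S|+s)\log d+4Z. \tag{6.10}$$

Therefore

$$\tfrac14\|\eta_S\|^2+2\nu\langle\eta,\eta_S\rangle+|S|\log d\le W. \tag{6.11}$$

When we average with weights $w_S$, the middle term becomes $2\nu\|\eta\|^2\ge0$. Thus

$$\sum_Sw_S\big(\tfrac14\|\eta_S\|^2+|S|\log d\big)\le W .$$

This gives $\|\eta\|^2\le4W$, which proves the risk bound. Averaging (6.10) gives $2\langle\xi,\eta\rangle\le41W$, which with Lemma 3 proves the influence bound.

*Size.* Insert $2\nu|\langle\eta,\eta_S\rangle|\le\frac18\|\eta_S\|^2+8W$ into (6.11). For every active $S$ we get $\frac18\|\eta_S\|^2+|S|\log d\le9W$, and so

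$$|S|\le\frac{9W}{\log d},\qquad\|\mu_S-\hat\mu\|^2\le152W. \tag{6.12}$$

It remains to count the active sets. Fix $y$. Write $M(t)$ for the minimum of (6.8) and $w(t)$ for the chosen weights. Suppose that $S$ is active at $t$ and that $t_S\ge1$. Let $t^S$ be $t$ with its coordinate $t_S$ lowered by one.

Use the perturbation in (6.9) with $\mu=\mu_S$ as a competitor at $t^S$. Its linear term vanishes, and it gives $S$ a weight of at least $\varepsilon$. By (6.12),

$$M(t^S)\le M(t)+152\nu W\varepsilon^2-\varepsilon .$$

Using the minimizer at $t^S$ as a competitor at $t$ gives $M(t)\le M(t^S)+w_S(t^S)$. With $\varepsilon=1/(1+304\nu W)$, the two inequalities imply $w_S(t^S)\ge\varepsilon/2$. We have shown that

$$\mathbf 1\{w_S(t)>0\}\le\mathbf 1\{t_S<1\}+(2+608\nu W)\,w_S(t^S)\,\mathbf 1\{t_S\ge1\}.$$

The variable $t_S$ has density $d^{-2|S|}e^x$ on $[0,\log(1+d^{2|S|})]$. Hence $P(t_S<1)\le(e-1)d^{-2|S|}$, and a shift of the integration variable gives

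$$E\big[w_S(t^S)\mathbf 1\{t_S\ge1\}\mid y\big]\le e\,E[w_S(t)\mid y].$$

The weights sum to one. The conditional expectation of the number of active sets is therefore at most $2(e-1)+e(2+608W/L)$. Together with (6.12), this bounds $E\|\hat\theta\|_0$ by a universal constant times $(EW+EW^2/L)/\log d$, as claimed. $\square$

### Proof of Corollary 1

For the upper bounds, apply Theorem 2 with $L/C_0\ge2$ in place of $L$, and note that $s\le s^2\log d/L$.

For the lower bounds, the condition $n\ge(s\log d)^2$ implies (A2) and makes the minimum in (2.4) equal to its first term. It remains to choose $h$. We use that $\log d/\log(s\log d)$ increases with $d$.

In case (a) this ratio is at least $s^{\gamma/2}$ for large $s$. So (A1) holds with $h=\lceil2/\gamma\rceil$.

In case (b), take $a=\max\{64,2C^{1/\gamma}\}$ and $h=\lceil\log s/\log(a/2)\rceil$. For large $s$ the ratio is at least $a/2\ge s^{1/h}$, and $16^h\le16s^{4/5}\le s$. So (A1) holds, and $C^{-h}\ge s^{-\gamma}/C$. $\square$

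### Proof of Corollary 2

The proof of Theorem 1 uses the influence bound only to estimate the left side of (6.7). By Lemma 3 and the Cauchy–Schwarz inequality,

$$\frac12\sum_{i=1}^mE\|X(\hat\theta-\hat\theta^{(i)})\|^2\le L\sqrt{m\cdot\mathrm{Risk}}\le L\sqrt B\,s\log d .$$

The same proof therefore applies with $L\sqrt B$ in place of $L$. $\square$

### Proof of Theorem 3

Let $X$ be the design of Theorem 1 with $n_0$ rows and with $6B$ in place of $B$. Let the covariate be a uniformly chosen row of $X$, and put $q=\lceil2n/n_0\rceil$. Then

$$q\|X\delta\|^2=qn_0\|\delta\|_\Sigma^2\le3n\|\delta\|_\Sigma^2. \tag{6.13}$$

Let $\mathcal E$ be the event that no row index occurs more than $q$ times among $n$ independent draws. The Chernoff bound gives $P(\mathcal E)\ge1-n_0e^{-n/(3n_0)}\ge1/2$.

We turn an estimator $\hat\theta$ for i.i.d. data into a randomized estimator for (2.1). Given $y=X\theta+\xi$, draw independent vectors $g_j\sim N(0,I_q)$ and set

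$$Y_j=q^{-1/2}y_j\mathbf 1+\big(I_q-q^{-1}\mathbf 1\mathbf 1^T\big)g_j,\qquad j=1,\dots,n_0 .$$

The coordinates of $Y_j$ are independent $N((X\theta)_j/\sqrt q,1)$ variables. Draw $n$ row indices conditionally on $\mathcal E$, and give the successive occurrences of row $j$ the successive coordinates of $Y_j$ as responses. The result has the law of an i.i.d. sample with parameter $\theta/\sqrt q$, conditioned on $\mathcal E$.

Let $\tilde\theta$ be $\sqrt q\,\hat\theta$ computed from this sample. Its seed consists of the $g_j$, the row indices and the seed of $\hat\theta$. Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable. By (6.13), $\tilde\theta$ has risk at most $6Bs\log d$, and its size is at most twice that of $\hat\theta$.

The $j$th term in the total influence of $\tilde\theta$ is the expected variance of $X\tilde\theta$, summed over coordinates, when only $y_j$ varies. It does not decrease if the whole vector $Y_j$ varies. By the Efron–Stein inequality [13], the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. The total influence is thus bounded by the sum, over the $n$ simulated responses, of the expected variance when only that response varies.

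Since $\hat\theta_{(i)}$ does not depend on response $i$, this sum is at most

$$\sum_{i=1}^nE\big[q\|X(\hat\theta-\hat\theta_{(i)})\|^2\,\big|\,\mathcal E\big]\le\frac6n\sum_{i=1}^nE\|\mathrm{SC}_i\|_\Sigma^2\le6Ls\log d .$$

Theorem 1 applied to $\tilde\theta$ completes the proof, because $n_0/\log d\ge s^2\log d$. $\square$
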